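# An Exponential Smoothness Gap Between Residual Networks and MLPs with Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The architecture of a deep network affects the smoothness of the function that it learns. With ReLU activations, residual networks (ResNets) have been observed to interpolate more smoothly than multilayer perceptrons (MLPs), and it has been suggested that the distinction requires a nonsmooth activation. In this paper, we show that with the erf activation the distinction is exponentially large in the number of samples. We study the neural tangent kernel (NTK) dynamics for inputs on the circle. For noisy labels, we compute the exact exponential growth rate of the learned function and its derivatives throughout training. For every non-uniform input density, there is a stage of training at which a sufficiently attenuated ResNet is exponentially smoother than the MLP. For symmetric unimodal densities, the same ResNet is exponentially rougher at convergence. We also give a noiseless analytic target that the MLP learns and on which this ResNet diverges.

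## 1. Introduction

An over-parameterized network can fit its training data in many ways, and its architecture influences which fit gradient descent selects. For very wide networks this influence is captured by the NTK (Jacot et al., 2018), so architectures can be compared through their kernels.

Tirer, Bruna and Giryes (2021) used this approach to compare ResNets with MLPs. For ReLU activations, they found that the ResNet interpolates more smoothly, especially when its residual blocks are attenuated by a small factor $\alpha$. For the erf activation, their experiments with 6 and 10 samples showed little difference. They suggested that the distinction may need a nonsmooth activation (see their Appendix E).

Later work showed that the ReLU distinction is limited. The ResNet and MLP kernels have the same reproducing kernel Hilbert space (RKHS), which on the circle is the Sobolev space $H^1$ (Bietti and Bach, 2021; Chen and Xu, 2021; Belfer et al., 2021). Each interpolant minimizes its own RKHS norm, so the two $H^1$ norms are within a constant factor on every data set. We ask how far apart the two models can be when the activation is smooth, and which one is then smoother.

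**Contribution.** We answer this question for the erf kernels on the circle. Each architecture is summarized by one number $h$, the half-width of the complex strip in which its RKHS functions are holomorphic. The ResNet has the wider strip exactly when $\alpha$ is below a threshold $\alpha_*(L)$ that depends on the depth $L$.

Our main result concerns $N$ noisy samples with density $p$, at training time $t=e^{2sN}$. Every derivative of the learned function has norm $e^{NE(s)+o(N)}$, where $E(s)$ is determined by an explicit convex problem. The exponent vanishes until $s=\pi h\min p$. For non-uniform $p$, it then increases until the data are interpolated. A wider strip delays this growth, but for symmetric unimodal $p$ it also increases the final value. The order of the two models therefore reverses during training.

We also treat uniform random samples, where the growth is exponential in $\sqrt N$, and noiseless labels. All the results concern the infinite-width dynamics, with the width tending to infinity before $N$.

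## 2. Background and Related Work

Consider inputs $\mathbf x=(\cos\beta,\sin\beta)$ and $\phi=\mathrm{erf}$. The ResNet of Tirer et al. (2021), with $\sigma_v=\sigma_w=1$ and standard normal weights, is

$$\mathbf x^{(0)}=\tfrac1{\sqrt2}\mathbf U\mathbf x,\qquad \mathbf x^{(\ell)}=\mathbf x^{(\ell-1)}+\tfrac{\alpha}{\sqrt n}\mathbf V^{(\ell)}\phi\big(\tfrac1{\sqrt n}\mathbf W^{(\ell)}\mathbf x^{(\ell-1)}\big),\qquad f=\tfrac1{\sqrt n}\mathbf w^\top\mathbf x^{(L)}.$$

We compare it with their bias-free MLP with $L$ hidden layers. The limiting kernels depend only on $\rho=\mathbf x^\top\tilde{\mathbf x}$. Starting from $K_1(\rho)=\rho/2$, put

$$q_\ell=K_\ell(1),\qquad c_\ell=q_\ell+\tfrac12,\qquad T_\ell=\tfrac2\pi\arcsin(K_\ell/c_\ell),\qquad \dot T_\ell=\tfrac2\pi(c_\ell^2-K_\ell^2)^{-1/2}.$$

Their formulas for the NTK $\Theta=\Theta_{L+1}$ can be written as

$$\begin{aligned}
\text{MLP:}\quad&K_{\ell+1}=T_\ell,&&\Theta_{\ell+1}=\Theta_\ell\dot T_\ell+T_\ell,&&\Theta_1=K_1,\\
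\text{ResNet:}\quad&K_{\ell+1}=K_\ell+\alpha^2T_\ell,&&\Theta_{\ell+1}=\Theta_\ell(1+\alpha^2\dot T_\ell)+2\alpha^2T_\ell,&&\Theta_1=2K_1.
\end{aligned}\tag{1}$$

Both networks satisfy $f(\beta+\pi)=-f(\beta)$. A sample $(\beta+\pi,y)$ is thus equivalent to $(\beta,-y)$, and we regard input densities as functions on $\mathbb T=\mathbb R/\pi\mathbb Z$.

Given samples $(\beta_j,y_j)_{j\le N}$, let $\boldsymbol\Theta$ be the Gram matrix and let $k_j(\beta)=\Theta(\cos(\beta-\beta_j))$. Averaged over the initialization, gradient flow on the squared loss gives (Lee et al., 2019)

$$f_t(\beta)=\mathbf k(\beta)^\top\boldsymbol\Theta^{-1}(\mathbf I-e^{-t\boldsymbol\Theta})\mathbf y.\tag{2}$$

The limit $f_\infty$ is the interpolant of minimal RKHS norm. We measure roughness by $\|f^{(r)}\|_\infty$ and by $\|f^{(r)}\|_2$, the $L^2$ norm under the uniform probability measure. The two measures of Tirer et al. correspond to $\|f'\|_\infty$ and $\mu(f)=\|f''\|_2/\|f\|_2$.

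For smooth activations, Murray et al. (2023) studied the spectral decay of two-layer NTKs. Holzmüller and Schölpple (2025) identified the RKHS for many activations, but left deep networks with non-polynomial smooth activations largely open. Mallinar et al. (2022) predicted that rapidly decaying spectra make the interpolation of noise catastrophic.

Our tools come from approximation theory. The use of Blaschke products and Green potentials in interpolation is classical (Walsh, 1935). Platte and Driscoll (2005) and Platte (2011) analyzed Runge's phenomenon for Gaussian and inverse quadratic kernels by potential theory. Their results are the closest precedents of Theorem 9. The constrained energy problem that we use is a Green version of the one introduced by Rakhmanov (1996) for polynomials on discrete sets, which Beckermann and Kuijlaars (2001) applied to conjugate gradients. To our knowledge, it has not been connected to kernel gradient flow, and exact growth rates for (2) were not known.

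## 3. Function Spaces of the ERF NTKs

For either model, let $\rho_L$ be the smallest $\rho>1$ with $K_L(\rho)=c_L$, and define $h>0$ by $\cosh2h=\rho_L$. The first result is a preparatory application of singularity analysis, a method that Chen and Xu (2021) used for ReLU kernels.

**Theorem 1 (Spectrum).** *The number $\rho_L$ exists, and $2=\rho_1>\rho_2>\dots>1$. Moreover, $\Theta(\cos\beta)=\sum_{k\text{ odd}}\lambda_ke^{ik\beta}$, where $\lambda_k>0$ and $\lambda_k\sim C|k|^{-1/2}e^{-2h|k|}$ for some $C>0$.*

We write $\mathcal H$ for the complexified RKHS. If $\hat f_k$ are the Fourier coefficients of $f$, then

$$\|f\|_{\mathcal H}^2\asymp\sum_{k\text{ odd}}|k|^{1/2}e^{2h|k|}|\hat f_k|^2.\tag{3}$$

A larger $h$ therefore gives a strictly smaller space.

**Theorem 2 (Comparison of the strips).**

*(a) For every $L\ge2$, $h_{\rm ResNet}$ is strictly decreasing in $\alpha$, and it equals $h_{\rm MLP}$ at a unique $\alpha_*(L)\in(0,\infty)$.*

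*(b) For fixed $\alpha$ and $L\to\infty$,*
$$\log(1/h_{\rm ResNet})\sim\tfrac{2\alpha}{\pi}\sqrt L,\qquad \log(1/h_{\rm MLP})\sim\tfrac L2\log\chi,$$
*where $\chi>1$ is a constant, numerically about $1.017$.*

The proofs are in Appendix A. The two rates in (b) parallel the growth of gradients at initialization found by Yang and Schoenholz (2017) and Poole et al. (2016). At depth $L=5$, evaluating (1) gives the following values.

| Model | $\rho_L$ | $h$ | $\tanh 2h$ |
|---|---|---|---|
| ResNet, $\alpha=0.1$ | 1.96 | 0.65 | 0.86 |
| MLP | 1.79 | 0.59 | 0.83 |
| ResNet, $\alpha=1$ | 1.14 | 0.26 | 0.48 |

## 4. Comparing the Smoothness of Trained ResNets and MLPs

Throughout this section, $\beta_1,\beta_2,\dots\in[0,\pi)$ are i.i.d. with a continuous positive density $p$ on $\mathbb T$. The architecture is fixed, and $C$ denotes constants that do not depend on $N$. Define

$$b(z)=\tanh\frac{\pi z}{4h}\prod_{m\ge1}\tanh\frac{\pi(m\pi+z)}{4h}\tanh\frac{\pi(m\pi-z)}{4h}.$$

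This function is holomorphic for $|\mathrm{Im}\,z|<2h$, where its zeros are simple and form $\pi\mathbb Z$. It satisfies $b(z+\pi)=-b(z)$. Its modulus is 1 on the lines $|\mathrm{Im}\,z|=h$ and is smaller between them. Hence $G=-\log|b|$ is the Green function of the cylinder $\{|\mathrm{Im}\,z|<h\}/\pi\mathbb Z$ with pole at 0. Separation of variables gives

$$G(\beta+iv)=h-|v|+\sum_{k\ne0}\frac{\sinh(2k(h-|v|))}{2k\cosh2kh}e^{2ik\beta}.\tag{4}$$

For a bounded $g\ge0$ on $\mathbb T$, define the potential $U_g(z)=\int_{\mathbb T}G(z-\beta)g(\beta)\,d\beta$. It is continuous on the closed cylinder and vanishes on its boundary. Maxima and minima of potentials are taken over $\mathbb T$.

### 4.1 Roughness During Training

Set
$$s_0=\pi h\min p,\qquad s_1=\max U_p.$$
For $s>0$, let $g_s$ solve

$$\min_{0\le g\le p}\ \frac12\int_{\mathbb T}gU_g-s\int_{\mathbb T}g,\tag{5}$$

and put $u_s=U_{g_s}$ and $u_\infty=U_p$. The analysis is based on three lemmas, which are proved in Appendix B.

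**Lemma 3.** *Problem (5) has a unique solution, with the following properties on $\mathbb T$.*

*(a) $u_s\le s$, and $g_s=p$ almost everywhere on $\{u_s<s\}$.*

*(b) For every $\beta$, the map $s\mapsto u_s(\beta)$ is concave, is strictly increasing on $(0,s_1]$, and equals $U_p(\beta)$ for $s\ge s_1$.*

*(c) $u_s\equiv s$ for $s\le s_0$, and $u_s(\beta)<s$ whenever $\pi hp(\beta)<s$.*

**Lemma 4.** *Let $\delta=h/(2N)$, and let $B(z)=\prod_{\zeta\in Z}b(z-\zeta)$ for a set $Z\subset[0,\pi)$ of at most $N$ points. Put $\tilde B=B$ if $|Z|$ is odd and $\tilde B=e^{iz}B$ otherwise.*

*(a) $C^{-1}\le|B|\le C$ on the lines $|\mathrm{Im}\,z|=h\pm\delta$.*

*(b) If $f(z+\pi)=-f(z)$ and $f$ is holomorphic on $|\mathrm{Im}\,z|\le h+\delta$, then $\|f\|_{\mathcal H}\le CN\sup|f|$, with the supremum over this strip. In particular, $\|\tilde B\|_{\mathcal H}\le CN$.*

*(c) On $|\mathrm{Im}\,z|\le h-\delta$, every $f\in\mathcal H$ satisfies $|f|\le CN\|f\|_{\mathcal H}$. If $f$ vanishes on $Z$, then $|f|\le CN\|f\|_{\mathcal H}|B|$ there.*

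**Lemma 5.** *Fix $0\le g\le p$, and select each sample $\beta_j$ independently with probability $g(\beta_j)/p(\beta_j)$. Let $B$ be the product over the selected samples with $j\le N$, and let $B_j$ omit the factor of a selected $\beta_j$. Almost surely, uniformly in selected $j$ and real $\beta$,*
$$|B_j(\beta)|\le e^{-NU_g(\beta)+o(N)},\qquad |B_j(\beta_j)|=e^{-NU_g(\beta_j)+o(N)}.$$
*For each fixed $z$ in the cylinder, almost surely $|B(z)|=e^{-NU_g(z)+o(N)}$.*

We say that the labels are *noisy* if $y_j=f^*(\beta_j)+\sigma\nu_j$, where $f^*$ is bounded, $\sigma>0$, and the $\nu_j$ are i.i.d. standard normal and independent of the inputs.

**Theorem 6 (Roughness during training).** *Let the labels be noisy, fix $s\in(0,\infty]$, and put $t=e^{2sN}$. Define*
$$E_s(\beta)=\min(s,s_1)-u_s(\beta),\qquad E(s)=\max_\beta E_s(\beta).$$

*(a) For each fixed $\beta$, almost surely $N^{-1}\log|f_t(\beta)|\to E_s(\beta)$.*

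*(b) For each $r\ge0$, almost surely $N^{-1}\log\|f_t^{(r)}\|\to E(s)$, for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$.*

*(c) Almost surely $\lambda_{\min}(\boldsymbol\Theta)=e^{-2Ns_1+o(N)}$. For finite $s$, almost surely and uniformly in $j$,*
$$|f_t(\beta_j)-y_j|\le e^{-N(s-u_s(\beta_j))+o(N)}.$$

*(d) $E(s)=0$ for $s\le s_0$. If $p$ is not uniform, then $s_0<s_1$ and $E$ is strictly increasing on $[s_0,s_1]$. For $s\ge s_1$, $E(s)=\max U_p-\min U_p$.*

**Proof.** Let $A_t(\beta)=\|\boldsymbol\Theta^{-1}(\mathbf I-e^{-t\boldsymbol\Theta})\mathbf k(\beta)\|$, which is nondecreasing in $t$. We first find its exponential rate, and then pass to the labels.

*Step 1: interpolation.* Let $\psi_j$ be the minimal-norm function that equals 1 at $\beta_j$ and 0 at the other samples. Then $\|\psi_j\|_{\mathcal H}^2=(\boldsymbol\Theta^{-1})_{jj}$ and $A_\infty^2=\sum_j\psi_j^2$. Select all the samples. Comparing $\psi_j$ with $\tilde B_j/\tilde B_j(\beta_j)$ and applying Lemma 4 gives

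$$\frac1{CN}\le\|\psi_j\|_{\mathcal H}|B_j(\beta_j)|\le CN,\qquad |\psi_j(z)|\le CN^2\frac{|B_j(z)|}{|B_j(\beta_j)|}\quad(|\mathrm{Im}\,z|\le h-\delta).\tag{6}$$

The samples become dense, so Lemma 5 yields $\operatorname{tr}\boldsymbol\Theta^{-1}=e^{2Ns_1+o(N)}$. This proves the claim about $\lambda_{\min}$. It also yields $A_\infty(\beta)\le e^{N(s_1-U_p(\beta))+o(N)}$, uniformly in $\beta$.

*Step 2: an extremal problem.* For $\varepsilon>0$, define

$$P_\varepsilon(\beta)=\sup\Big\{|f(\beta)|^2:\|f\|_{\mathcal H}^2+\varepsilon^{-1}\sum_j|f(\beta_j)|^2\le1\Big\}=\Theta(1)-\mathbf k(\beta)^\top(\boldsymbol\Theta+\varepsilon\mathbf I)^{-1}\mathbf k(\beta),$$

where the second equality is the Woodbury identity. We claim that for $\varepsilon=e^{-2sN}$,

$$P_\varepsilon(\beta)=e^{-2Nu_s(\beta)+o(N)},\tag{7}$$

and that the upper bound is uniform in $\beta$. Select samples as in Lemma 5 with $g=g_s$.

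For the upper bound, take a feasible $f$. Since $|f(\beta_j)|\le e^{-sN}$ and $u_s\le s$, the numbers $a_j=f(\beta_j)/\tilde B_j(\beta_j)$ have modulus at most $e^{o(N)}$ for selected $j$. The function $f-\sum_ja_j\tilde B_j$ vanishes at the selected samples and has norm at most $e^{o(N)}$. By Lemmas 4(c) and 5,
$$|f(\beta)|\le e^{o(N)}\max_j|B_j(\beta)|\le e^{-Nu_s(\beta)+o(N)}.$$

For the lower bound, consider $\tilde B$, which vanishes at the selected samples. By Lemma 3(a), every other sample almost surely satisfies $u_s(\beta_j)=s$, so $|B(\beta_j)|\le e^{-sN+o(N)}$ there. Thus $e^{-o(N)}\tilde B$ is feasible, and the last part of Lemma 5 gives (7).

*Step 3: the rate of $A_t$.* The function $\varepsilon\mapsto P_\varepsilon$ is nonnegative and concave, with derivative $V_\varepsilon=\|(\boldsymbol\Theta+\varepsilon\mathbf I)^{-1}\mathbf k\|^2$. Since $1\le(1-e^{-x})(1+x)/x\le2$ for $x>0$, we have $V_{1/t}\le A_t^2\le4V_{1/t}$. Concavity gives

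$$\frac{P_{\varepsilon'}-P_\varepsilon}{\varepsilon'}\le V_\varepsilon\le\frac{P_\varepsilon}{\varepsilon}\qquad(\varepsilon<\varepsilon').$$

Take $\varepsilon=e^{-2sN}$ and $\varepsilon'=e^{-2s'N}$ with $s'<s\le s_1$. By (7) and the strict monotonicity in Lemma 3(b), $P_\varepsilon=o(P_{\varepsilon'})$. The left side is therefore $e^{2N(s'-u_{s'}(\beta))+o(N)}$. Letting $s'\uparrow s$ along a sequence gives

$$A_t(\beta)=e^{NE_s(\beta)+o(N)},\tag{8}$$

again with a uniform upper bound. For $s>s_1$, (8) follows from Step 1 and monotonicity in $t$.

*Step 4: labels and derivatives.* We have $|f_t(\beta)|\le A_t(\beta)\|\mathbf y\|$, and $\|\mathbf y\|=O(\sqrt N)$ almost surely. Given the inputs, $f_t(\beta)$ is Gaussian with standard deviation $\sigma A_t(\beta)$. Its modulus is below $\sigma A_t(\beta)N^{-2}$ with probability at most $N^{-2}$. The Borel–Cantelli lemma now gives (a), and also (b) for $\|f_t\|_\infty$.

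Suppose that $f$ has only odd frequencies and that $|\hat f_k|\le e^{CN-c|k|}$ with $c>0$. Splitting its Fourier series at a large multiple of $N$ gives, for any fixed $r$ and $Q$,

$$\|f\|_2\le\|f^{(r)}\|_2\le C'N^r\|f\|_2+e^{-QN},\qquad \|f^{(r)}\|_\infty\le C'N^{r+1}\|f\|_2+e^{-QN}.\tag{9}$$

This applies to $f_t$ by (3), because $\|f_t\|_{\mathcal H}\le\|\mathbf y\|/\sqrt{\lambda_{\min}}\le e^{CN}$. So (b) follows.

*Step 5: residuals.* The bound in (c) is trivial if $u_s(\beta_j)=s$. Otherwise $\beta_j$ is selected in Step 2. The ridge regression identity gives

$$(e^{-2t\boldsymbol\Theta})_{jj}\le\big((\mathbf I+t\boldsymbol\Theta)^{-1}\big)_{jj}=\min_f\Big(t^{-1}\|f\|_{\mathcal H}^2+\sum_i|f(\beta_i)-\mathbf 1_{i=j}|^2\Big).$$

Taking $f=\tilde B_j/\tilde B_j(\beta_j)$ bounds the minimum by $e^{-2N(s-u_s(\beta_j))+o(N)}$. The residual vector is $e^{-t\boldsymbol\Theta}\mathbf y$, so Cauchy–Schwarz proves (c).

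Finally, Lemma 3 shows that $E$ is convex on $(0,s_1]$, zero up to $s_0$, and positive on $(s_0,s_1]$. By (4), the mean of $U_p$ is $h$, so $s_0<h\le s_1$ for non-uniform $p$. This proves (d). ∎

For $s_0<s<s_1$, the function is exponentially large on $\{u_s<s\}$, a set that contains the sparsely sampled region $\{p<s/(\pi h)\}$. On the same set the training residuals are exponentially small, so the training loss does not reveal the growth. By (c), the final roughness is a fixed power of the convergence time $1/\lambda_{\min}$.

### 4.2 Comparing the Two Models

**Corollary 7 (Reversal of the order).** *Let $L\ge2$, let $\alpha<\alpha_*(L)$, and let $p$ be non-uniform.*

*(a) If $\pi h_{\rm MLP}\min p<s\le\pi h_{\rm ResNet}\min p$, then $E_{\rm ResNet}(s)=0<E_{\rm MLP}(s)$.*

*(b) If $p$ is even and nonincreasing on $[0,\pi/2]$, then $E_{\rm ResNet}(\infty)>E_{\rm MLP}(\infty)$.*

*For $\alpha>\alpha_*(L)$ the two models exchange roles. For any fixed $\alpha$ and any non-uniform $p$, the inequality in (b) holds for all sufficiently large $L$.*

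**Proof.** Part (a) follows from Theorems 2(a) and 6(d).

For (b), formula (4) shows that $\partial_hU_p$ is a positive multiple of $p*J*J$, where $J(\beta)=\sum_k\operatorname{sech}(2kh)e^{2ik\beta}$. This is the Fourier series of a rescaled Jacobi function $\mathrm{dn}$ (DLMF, 22.11.3), so $J$ is even and decreasing on $[0,\pi/2]$. Convolution preserves the class of even functions that are nonincreasing on $[0,\pi/2]$, as one checks on indicators of centered arcs. Thus $\partial_hU_p$ belongs to this class, and it is nonconstant because no multiplier vanishes. Integrating from $h=0$ shows that $E(\infty)=U_p(0)-U_p(\pi/2)$ and that this quantity is strictly increasing in $h$.

As $h\to0$, $G/(\pi h)$ is an approximate identity, so $E(\infty)\sim\pi h(\max p-\min p)$. The last claim now follows from Theorem 2(b). ∎

For example, let

$$p(\beta)=(1+\omega\cos2\beta)/\pi,\qquad0<\omega<1.\tag{10}$$

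Then $s_0=(1-\omega)h$ and $E(\infty)=\omega\tanh2h$. The table in Section 3 gives both factors. Among its three models, the ResNet with $\alpha=0.1$ is the last to become exponentially rough, and it ends as the roughest.

### 4.3 Uniform Samples and Noiseless Labels

For uniform $p$ the exponent $E$ vanishes. Fluctuations of the samples then determine the growth, as they do for random Vandermonde matrices (Tucci and Whiting, 2014).

**Theorem 8 (Uniform samples).** *Let $p$ be uniform and let the labels be noisy. For each $r\ge0$ and either norm, $N^{-1/2}\log\|f_\infty^{(r)}\|$ converges in distribution to $\max X-\min X$, where*
$$X(\beta)=\sum_{k\ge1}\frac{\tanh2kh}{\sqrt2\,k}\big(\xi_k\cos2k\beta+\xi_k'\sin2k\beta\big)$$
*and the $\xi_k,\xi_k'$ are i.i.d. standard normal. The mean of the limit is strictly increasing in $h$.*

The two models can also be separated without noise, and in the normalized measure $\mu$.

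**Theorem 9 (Noiseless labels).** *Let $0<v<h$, and let $y_j=f^*(\beta_j)$ with*
$$f^*(\beta)=\frac{\sin\beta}{\sin^2\beta+\sinh^2v}.$$
*Almost surely,*
$$N^{-1}\log\|f_\infty-f^*\|_\infty\to R:=U_p(iv)-\min U_p.$$
*If $R<0$, then $\mu(f_\infty)\to\mu(f^*)$. If $R>0$, then $\mu(f_\infty)=N^{2+o(1)}$.*

The proofs are in Appendix C. For the density (10), formula (4) gives
$$R=\omega\cosh v\,(\tanh2h\cosh v-\sinh v)-v.$$
This is strictly increasing in $h$. As $v$ runs from 0 to $h$, $U_p(iv)$ decreases strictly from $\max U_p$ to 0, so $R$ has a single zero. Let $\alpha<\alpha_*(L)$, and choose $v$ slightly above the zero for the MLP. On the same noiseless data, the MLP then converges exponentially fast with bounded $\mu$, while the ResNet diverges exponentially with $\mu=N^{2+o(1)}$.

## 5. Conclusion

In this paper we showed that the smoothness distinction between ResNets and MLPs does not require a nonsmooth activation. For the erf NTKs on the circle, it is exponential in the number of samples under every non-uniform density. Attenuating the residual blocks widens the strip of analyticity and postpones the exponential amplification of noise. For symmetric unimodal densities, it also makes the final interpolant rougher.

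Two questions remain open. Our proofs divide out the zeros of a function of one complex variable, so they do not extend to higher-dimensional spheres. We also do not determine how wide a finite network must be to follow these dynamics.

## Appendix A. Proofs for Theorem 1 and Theorem 2

Let $\tau(q)=\frac2\pi\arcsin\frac q{q+1/2}$. This function is increasing, with $\tau(\frac12)=\frac13$. We have $q_1=\frac12$, with $q_{\ell+1}=\tau(q_\ell)$ for the MLP and $q_{\ell+1}=q_\ell+\alpha^2\tau(q_\ell)$ for the ResNet.

### A.1 Computing the spectrum

Put $\rho_0=\infty$. We show by induction that $K_\ell$ and $\Theta_\ell$ are odd power series with nonnegative coefficients that converge for $|\rho|<\rho_{\ell-1}$, and that $1<\rho_\ell<\rho_{\ell-1}$. This holds for $\ell=1$, with $\rho_1=2$.

Assume it for $\ell$. For $|\rho|<\rho_\ell$ we have $|K_\ell(\rho)|<c_\ell$. Hence $T_\ell$ and $\dot T_\ell$ are convergent series with nonnegative coefficients, odd and even respectively, and (1) gives the claim about the series. As $\rho\uparrow\rho_\ell$, the difference $K_{\ell+1}(\rho)-q_{\ell+1}$ tends to $1-q_{\ell+1}\ge\frac23$ for the MLP and to $\frac12+\alpha^2(1-\tau(q_\ell))$ for the ResNet. Both limits exceed $\frac12$, so $1<\rho_{\ell+1}<\rho_\ell$.

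Substitute $\rho=(w+w^{-1})/2$ and put $w_0=e^{2h}$. Then $\Theta$ is holomorphic for $w_0^{-1}<|w|<w_0$. On $|w|=w_0$ we have $|\rho|<\rho_L$ except at $w=\pm w_0$. At $w_0$, the functions $K_L$ and $\Theta_L$ are holomorphic, $\Theta_L$ is positive, and $c_L-K_L$ has a simple zero. So $\Theta$ continues to a slit neighborhood of $w_0$, where
$$\Theta\sim C_0(1-w/w_0)^{-1/2},\qquad C_0>0.$$
The behavior at $-w_0$ follows by oddness. The negative powers of the Laurent series form a function that is holomorphic for $|w|>w_0^{-1}$, so they do not affect these singularities.

The transfer theorem (Flajolet and Sedgewick, 2009, Theorem VI.5) states that such a singularity contributes $(C_0+o(1))(\pi k)^{-1/2}w_0^{-k}$ to the $k$th coefficient, and that the contributions of finitely many singularities add. This gives the asymptotics.

In particular, $\Theta$ is not a polynomial in $\rho$. For odd $m$, $\cos^m\beta$ has a positive coefficient at every odd frequency $|k|\le m$. Hence $\lambda_k>0$ for every odd $k$. ∎

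### A.2 Comparing the strips

For $1<\rho\le\rho_L$, put $D_\ell=K_\ell(\rho)-q_\ell$, which lies in $(0,\frac12]$ for $\ell\le L$. Then $D_1=(\rho-1)/2$, and $D_L=\frac12$ exactly when $\rho=\rho_L$. Define
$$I_\ell(D)=\frac2\pi\int_0^D\frac{du}{\sqrt{(\frac12-u)(2q_\ell+\frac12+u)}}.$$
By (1), $D_{\ell+1}=I_\ell(D_\ell)$ for the MLP, and $D_{\ell+1}=D_\ell+aI_\ell(D_\ell)$ for the ResNet, where $a=\alpha^2$.

*Part (a).* We have
$$\tau'(q)=\frac{2}{\pi(q+\frac12)\sqrt{4q+1}},\qquad\tau(q)\ge\frac{2q}{\pi(q+\frac12)}.$$
Since $2q-1\le q\sqrt{4q+1}$, it follows that $(2q-1)\tau'(q)\le\tau(q)$. We claim that $a\,\partial_aq_\ell\le2q_\ell-1$ for the ResNet. This holds for $\ell=1$, and by induction
$$a\,\partial_aq_{\ell+1}\le2q_\ell-1+a\tau(q_\ell)+a\tau'(q_\ell)(2q_\ell-1)\le2q_{\ell+1}-1.$$

Consequently $a/\sqrt{2q_\ell+\frac12+u}$ is strictly increasing in $a$, and so is $aI_\ell(D)$. Running the recursion backward from $D_L=\frac12$ shows that $\rho_L$ is continuous and strictly decreasing in $a$. Since $I_\ell\le1$, $\rho_L$ tends to 2 as $a\to0$. Since $aI_1(D_1)\le\frac12$, it tends to 1 as $a\to\infty$. The value for the MLP lies in $(1,2)$, which proves (a).

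*Part (b).* Take $\rho=\rho_L$ and put $\gamma_\ell=\frac2\pi(q_\ell+\frac14)^{-1/2}$. The expression under the root in $I_\ell$ lies between $(q_\ell+\frac14)(1-2u)$ and $q_\ell+\frac14$. Therefore
$$\gamma_\ell D\le I_\ell(D)\le\gamma_\ell\big(1-\sqrt{1-2D}\big)\le\gamma_\ell D(1+2D).$$

For the ResNet, this gives
$$0\le\log\frac{D_{\ell+1}}{D_\ell}-\log(1+a\gamma_\ell)\le2a\gamma_\ell D_\ell\le2(D_{\ell+1}-D_\ell).$$
Summing yields $-\log(\rho_L-1)=\sum_{\ell<L}\log(1+a\gamma_\ell)+O(1)$. Since $q_\ell\to\infty$ and $\tau(q_\ell)\to1$, we have $q_\ell\sim a\ell$. The sum is thus asymptotic to $\frac{4\alpha}\pi\sqrt L$.

For the MLP, $q_\ell$ decreases to a fixed point $q_*$ of $\tau$, which is positive because $\tau'(0)=4/\pi>1$. Hence $\gamma_\ell\to\chi:=\frac2\pi(q_*+\frac14)^{-1/2}$. This is the slope at $q_*$ of the strictly convex map $K\mapsto\frac2\pi\arcsin\frac K{q_*+1/2}$ on $K\ge0$. That map fixes both 0 and $q_*$, so $\chi>1$. The $D_\ell$ therefore grow geometrically beyond a fixed index, and $\sum_{\ell\le L}D_\ell=O(1)$. It follows that
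$$-\log(\rho_L-1)=\sum_{\ell<L}\log\gamma_\ell+O(1)\sim L\log\chi.$$
In both cases $\rho_L-1\sim2h^2$, which proves (b). ∎

## Appendix B. Proofs for Lemmas 3–5

### B.1 The constrained energy problem

By (4), convolution with $G$ is a compact, strictly positive operator on $L^2(\mathbb T)$. The objective in (5) is thus strictly convex and weakly continuous on a weakly compact convex set, and has a unique minimizer. The optimality conditions are that $u_s\le s$ a.e. on $\{g_s>0\}$ and that $u_s\ge s$ a.e. on $\{g_s<p\}$.

The open subset $\{u_s>s\}$ of the cylinder carries no mass of $g_s$. So $u_s$ is harmonic on it and equals $s$ on its boundary. By the maximum principle this set is empty, which proves (a).

Call $g$ *admissible at level $s$* if $0\le g\le p$ and $U_g\le s$ on $\mathbb T$. For such $g$, the difference $u_s-U_g$ is nonnegative on $F=\{\beta\in\mathbb T:u_s(\beta)=s\}$ and zero on the boundary of the cylinder. It is superharmonic off $F$, because $g_s=p\ge g$ a.e. on $\mathbb T\setminus F$. Hence $u_s\ge U_g$.

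Thus $u_s$ is the pointwise maximum of the admissible potentials. This gives concavity and monotonicity in $s$, and $u_s=U_p$ for $s\ge s_1$. If $s'<s\le s_1$, then $g_{s'}\ne p$, so $u_{s'}<U_p$ everywhere on $\mathbb T$. With $\theta=(s-s')/(s_1-s')$, the density $(1-\theta)g_{s'}+\theta p$ is admissible at level $s$. Hence $u_s>u_{s'}$, which proves (b).

For $s\le s_0$, the constant $s/(\pi h)$ is admissible and has potential $s$ on $\mathbb T$. This proves the first claim in (c).

For the second claim, consider the kernel $(G(\cdot)-G(\cdot+iv))/(\pi v)$ for $0<v<h$. It is nonnegative because $|\tanh(x+iy)|\ge|\tanh x|$, and it has integral 1 by (4). It concentrates at 0 as $v\to0$, since $G$ is smooth and even in $v$ away from its pole. As $g_s\le p$, we obtain
$$\limsup_{v\downarrow0}\frac{u_s(\beta)-u_s(\beta+iv)}v\le\pi p(\beta).$$
The maximum principle also gives $u_s(\beta+iv)\le s(1-v/h)$. So $u_s(\beta)=s$ implies $s/h\le\pi p(\beta)$. ∎

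### B.2 Norms of the products

The function $\log|b|$ vanishes on $|\mathrm{Im}\,z|=h$ and is Lipschitz on $h/2\le|\mathrm{Im}\,z|\le3h/2$. Hence $\big|\log|B|\big|\le CN\delta\le C$ on the lines in (a).

For (b), Parseval's identity on the lines $\mathrm{Im}\,z=\pm(h+\delta)$ gives $\sum_k|\hat f_k|^2e^{2(h+\delta)|k|}\le2\sup|f|^2$. The claim follows from (3) and $|k|^{1/2}e^{-2\delta|k|}\le C\sqrt N$. It applies to $\tilde B$ by (a) and the maximum principle.

For (c), Cauchy–Schwarz gives $|f(z)|^2\le\|f\|_{\mathcal H}^2\sum_k\lambda_ke^{2(h-\delta)|k|}\le CN\|f\|_{\mathcal H}^2$. If $f$ vanishes on $Z$, then $f/B$ is holomorphic with $\pi$-periodic modulus. Applying the maximum principle to $f/B$ and using (a) completes the proof. ∎

### B.3 Random products

Let $m_j\in\{0,1\}$ indicate selection. Then $-\log|B(z)|=\sum_jm_jG(z-\beta_j)$ is a sum of i.i.d. nonnegative terms with mean $U_g(z)$. Since $p$ is bounded and $G$ has a logarithmic singularity, $\mathbb E\,e^{G(z-\beta_1)/2}$ is bounded uniformly in $z$. For every $\eta>0$, Bernstein's inequality therefore bounds the probability of a deviation larger than $\eta N$ by $2e^{-c(\eta)N}$, uniformly in $z$.

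The Borel–Cantelli lemma gives the claim for a fixed $z$. Conditioning on $\beta_j$ and taking a union bound over $j$ gives the claim for $B_j(\beta_j)$.

For the uniform upper bound, let $G_M=\min(G,M)$, which is continuous on $\mathbb T$. The uniform law of large numbers gives
$$-\log|B_j(\beta)|\ge\sum_im_iG_M(\beta-\beta_i)-M=N(G_M*g)(\beta)+o(N).$$
Since $g$ is bounded, $G_M*g\to U_g$ uniformly as $M\to\infty$. ∎

## Appendix C. Proofs for Theorem 8 and Theorem 9

In this appendix all the samples are selected. Both lower bounds use the following standard fact.

**Lemma 10.** *Fix $0<v_1<v_2$. Let $M$ be holomorphic on $|\mathrm{Im}\,z|\le v_2$, with $\pi$-periodic modulus bounded by $\Gamma$. If $|M(z_0)|\ge\gamma>0$ at a point with $|\mathrm{Im}\,z_0|\le v_1$, then*
$$\int_{\mathbb T}\log(\Gamma/|M|)\le C(v_1,v_2)\log(\Gamma/\gamma).$$

**Proof.** By the maximum principle and symmetry, we may assume that $\mathrm{Im}\,z_0=v_1$. The function $\log(\Gamma/|M|)$ is nonnegative and superharmonic on the cylinder $0\le\mathrm{Im}\,z\le v_2$. Its value at $z_0$ is at least its boundary integral against harmonic measure. The density of this measure on $\mathbb T$ is bounded below. ∎

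### C.1 Uniform samples

Put $\bar G=\min(G,4\log N)$ and
$$X_N(\beta)=N^{-1/2}\sum_j\big(\bar G(\beta-\beta_j)-h\big).$$
We first show that $X_N$ converges in distribution to $X$ in $C(\mathbb T)$. We have $\int(G-\bar G)=O(N^{-4})$, and $\bar G\to G$ in $L^2$. The central limit theorem and (4) therefore give convergence of the finite-dimensional laws.

Since $|G'(\beta)|\le C/\operatorname{dist}(\beta,\pi\mathbb Z)$, the centered variable $\bar G(\beta+\eta-\beta_1)-\bar G(\beta-\beta_1)$ has second and fourth moments at most $C\eta$. Thus, for $\eta\ge\pi/N$,
$$\mathbb E|X_N(\beta+\eta)-X_N(\beta)|^4\le C(\eta^2+\eta/N)\le C'\eta^2.$$
By Kolmogorov's criterion, the polygonal interpolants of $X_N$ on a grid of mesh $\pi/N$ are tight. With probability tending to 1, every grid cell contains $O(\log N)$ samples. The total variation of $\bar G$ is $O(\log N)$, so $X_N$ then varies by $O(N^{-1/2}\log^2N)$ within each cell. This proves the convergence.

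With probability tending to 1, we also have $G(\beta_i-\beta_j)\le4\log N$ for all $i\ne j$. On this event,

$$\begin{aligned}
\log|B_j(\beta_j)|&=-Nh-\sqrt NX_N(\beta_j)+4\log N,\\
\log|B_j(\beta)|&\le-Nh-\sqrt NX_N(\beta)+4\log N.
\end{aligned}$$

By (6), $\log\|A_\infty\|_\infty\le\sqrt N(\max X_N-\min X_N)+O(\log N)$.

For the lower bound, choose $j$ to maximize $X_N(\beta_j)$, and put $M=\psi_jB_j(\beta_j)/B_j$. Then $M(\beta_j)=1$, and $|M|\le CN^2$ on $|\mathrm{Im}\,z|\le h/2$ by (6). Let $I$ be an arc of length $N^{-1/4}$ around a minimizer of $X_N$. By Lemma 10, the average of $\log|M|$ over $I$ is at least $-CN^{1/4}\log N$. The average of $\log|B_j|$ over $I$ is at least $-Nh-\sqrt N\max_IX_N-o(1)$. Therefore
$$\log\|\psi_j\|_\infty\ge\sqrt N\Big(X_N(\beta_j)-\max_IX_N\Big)-o(\sqrt N).$$

The samples become dense and the $X_N$ are tight in $C(\mathbb T)$. So the bracket differs from $\max X_N-\min X_N$ by a term that tends to 0 in probability. Since $A_\infty\ge|\psi_j|$, the quantity $N^{-1/2}\log\|A_\infty\|_\infty$ has the stated limit. Step 4 in the proof of Theorem 6, applied at a maximizer of $A_\infty$, transfers this limit to $\|f_\infty^{(r)}\|$.

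Finally, increasing $h$ increases every coefficient of $X$. In distribution, this adds an independent centered Gaussian process $Y$ with a nondegenerate first harmonic. Given $X$, let $\beta_+\ne\beta_-$ be a maximizer and a minimizer. The range of $X+Y$ is at least $(X+Y)(\beta_+)-(X+Y)(\beta_-)$, whose conditional mean is the range of $X$. This Gaussian variable is negative with positive probability, and on that event the inequality is strict. Hence the mean range increases strictly. ∎

### C.2 Noiseless labels

We have $f^*(z)=\frac1{2\cosh v}\sum_{\zeta=\pm iv}1/\sin(z-\zeta)$. Let $\hat B$ be whichever of $B$ and $e^{iz}B$ is $\pi$-periodic. The function
$$\frac1{2\cosh v}\sum_{\zeta=\pm iv}\frac{1-\hat B(z)/\hat B(\zeta)}{\sin(z-\zeta)}$$
is holomorphic for $|\mathrm{Im}\,z|<2h$, changes sign under $z\mapsto z+\pi$, and interpolates the labels. Its modulus is at most $C/|B(iv)|$ on the lines $|\mathrm{Im}\,z|=h+\delta$. By Lemma 4(b) and minimality, $\|f_\infty\|_{\mathcal H}\le CN/|B(iv)|$.

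Now define
$$M(z)=\big(f_\infty(z)-f^*(z)\big)\big(\sin^2z+\sinh^2v\big)\frac{B(iv)}{B(z)}.$$
This function is holomorphic for $|\mathrm{Im}\,z|<h$ and satisfies $|M(iv)|=\sinh v$. For large $N$, Lemma 4 and the maximum principle give $|M|\le CN^2$ on $|\mathrm{Im}\,z|\le h-\delta$. By Lemma 5, uniformly in $\beta$,
$$|f_\infty(\beta)-f^*(\beta)|\le e^{N(U_p(iv)-U_p(\beta))+o(N)}.$$

Conversely, fix an arc $I$. Lemma 10 gives $\int_I\log|M|\ge-C\log N$, and the strong law of large numbers gives $\int_I\log|B|=-N\int_IU_p+o(N)$. Hence
$$\liminf_NN^{-1}\log\|f_\infty-f^*\|_\infty\ge U_p(iv)-|I|^{-1}\int_IU_p.$$
Shrinking $I$ to a minimizer of $U_p$ proves the rate.

The bounds (9) apply to both $f_\infty$ and $f_\infty-f^*$. If $R<0$, they give $f_\infty\to f^*$ in $C^2$, so $\mu(f_\infty)\to\mu(f^*)$.

If $R>0$, they show that $\|f_\infty\|_2$ grows exponentially and that $\mu(f_\infty)\le CN^2$. The largest gap $\Delta$ between samples is almost surely $O(N^{-1}\log N)$. Comparing $f_\infty$ with its piecewise linear interpolant gives
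$$\|f_\infty\|_2\le\|f^*\|_\infty+\Delta^2\|f_\infty''\|_2.$$
Thus $\mu(f_\infty)\ge N^2/(C\log^2N)$ for large $N$, which completes the proof. ∎
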